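# Distributed Aggregative Optimization with Users' Feedback and No Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ agents that minimize a sum of partially unknown costs, each depending on a local decision and on an aggregate of all decisions. Existing distributed schemes learn the costs from users' feedback and coordinate over a network. We show that the feedback can replace the network. In each round an agent sees one noisy rating from its own user. It receives no messages and never observes the aggregate. We assume smooth costs, independent noise, a common clock, contributions to the aggregate that range over convex sets with interior, and that every user is affected by the other agents. For a strongly convex global cost with an interior minimizer and full-rank aggregation maps, the dynamic regret per agent is $\tilde O(\sqrt T+T^{2/3}\Delta^{1/3})$, where $\Delta$ is a known variation budget. A centralized planner can improve this only by logarithmic factors. If, in addition, costs are static and locally known, the minimax regret is $\tilde\Theta(1+\min\{\sqrt{T/N},N\})$. For static nonconvex costs, we obtain a global $\varepsilon$-minimizer in a number of rounds that, for fixed local dimensions, is polynomial in $1/\varepsilon$ and $\log N$.

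**Keywords:** Distributed Optimization, Online Optimization, Personalized Optimization, Payoff-Based Learning

## 1. Introduction

Aggregative optimization, introduced in Li et al. (2021), describes teams whose members are coupled through a population average, such as the barycenter of a swarm. The gradient of the team cost involves two global quantities: the aggregate and its average marginal cost. Distributed methods reconstruct both through consensus over a connected graph, see, e.g., Carnevale et al. (2022).

In personalized optimization (Simonetto et al., 2021), part of each cost is a user's dissatisfaction and must be learned from feedback. For aggregative problems, Carnevale and Notarstefano (2022) use recursive least squares. The work Brumali et al. (2024), which is our starting point, allows time-varying users and learns their costs with neural networks. Its regret bound is expressed through assumed bounds on the gradient errors, and each user rates many hypothetical decision–aggregate pairs per round. In Brumali et al. (2025), one such query per round gives convergence to a neighborhood of a static optimum, while Mehrnoosh et al. (2026) use randomized gradient-free steps. All these schemes exchange messages.

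Without messages, gradient learning from one's own cost leads to Nash equilibria in monotone games (Bravo et al., 2018), and these can be far from optimal. The closest positive result is Marden et al. (2014). For finite games satisfying an *interdependence* condition, it gives a payoff-based rule whose stochastically stable states maximize welfare. That guarantee is asymptotic. In multi-player bandits, Boursier and Perchet (2019) obtain finite-time bounds by encoding messages in collisions, a channel that the players know in advance.

Our method also draws on ideas about noisy communication. Superposed signals can compute sums (Nazer and Gastpar, 2007). Precision can be increased by retransmitting rescaled errors (Schalkwijk and Kailath, 1966) and by modular encoding (Ben-Yishai and Shayevitz, 2017). Populations can amplify a weak majority through a common finite-alphabet noise model (Feinerman et al., 2017; D'Archivio et al., 2024), within limits established by Boczkowski et al. (2018). In our problem, every agent listens through a different function that is unknown, possibly non-monotone and drifting, and every signal incurs regret.

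This paper starts from a feature of the model in Brumali et al. (2024): a user's dissatisfaction depends on the aggregate, so each rating carries information about the whole team. Under the smoothness and interdependence conditions of Section 2, we prove the following.

1. The agents can average private numbers to accuracy $\varepsilon$ in $\tilde O(1+\min\{1/(N\varepsilon^2),N\})$ rounds, using ratings alone.
2. For strongly convex problems with an interior optimum and full-rank aggregation maps, they attain the centralized minimax dynamic regret up to logarithms. Users rate only implemented decisions, and no learning accuracy is assumed.
3. For the same problems with static, locally known costs, the absence of a network costs $\tilde\Theta(1+\min\{\sqrt{T/N},N\})$ per agent. This quantity peaks at $N\approx T^{1/3}$ and then *decreases* as the team grows.
4. For static nonconvex costs, they find a global $\varepsilon$-minimizer in a number of rounds that grows only polylogarithmically with $N$.

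To our knowledge, these are the first such guarantees for cooperative aggregative optimization without communication.

Section 2 describes the model, and Section 3 gives the algorithms and theorems. Section 4 contains the proofs, and Section 5 discusses examples.

*Notation:* We write $\bar u=\frac1N\sum_iu_i$ and $\|x\|_N^2=\frac1N\sum_i\|x_i\|^2$. The Euclidean projection onto $X$ is $P_X$, the $k$-th basis vector is $e_k$, and $J^\dagger$ is the pseudoinverse of $J$. The symbols $\nabla_1,\nabla_2$ denote gradients in the first and second argument. Constants $C,\kappa>0$, and those in $O(\cdot)$, may change between lines and depend only on the parameters $n,d,B,M,\rho,\gamma,\mu$ introduced below. A tilde also hides logarithms.

## 2. Problem Formulation

A team of $N\ge2$ agents faces, at each round $t$, the problem

$$\min_{x\in X}\ F_t(x):=\frac1N\sum_{i=1}^N f_{i,t}(x_i,\sigma(x)),\qquad \sigma(x):=\frac1N\sum_{i=1}^N\phi_i(x_i).\tag{1}$$

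Here $X=X_1\times\dots\times X_N$, each $X_i\subset\mathbb R^n$ is compact and convex, and $\phi_i:X_i\to\mathbb R^d$ has Jacobian $J_i$ and image $\Phi_i$. The local cost $f_{i,t}=V_{i,t}+U_{i,t}$ consists of an engineering term and an unknown dissatisfaction term. The cost sequence is fixed in advance.

After choosing $x_{i,t}\in X_i$, agent $i$ learns the function $V_{i,t}$ and receives the rating

$$y_{i,t}=U_{i,t}(x_{i,t},\sigma(x_t))+\nu_{i,t}.$$

An algorithm is *silent* if each agent uses only these private observations, its own $X_i$ and $\phi_i$, private randomness, the round number, and the public parameters. The public parameters are $N$, the horizon $T$, the constants in the assumptions, and a bound

$$\Delta\ \ge\ \sum_{t<T}\max_i\big(\|V_{i,t+1}-V_{i,t}\|_\infty+\|U_{i,t+1}-U_{i,t}\|_\infty\big).\tag{2}$$

The *variation* of a time interval is the sum in (2) restricted to that interval. Performance is measured by the dynamic regret per agent,

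$$R_T:=\mathbb E\sum_{t=1}^T\Big(F_t(x_t)-\min_XF_t\Big).$$

Every round counts in $R_T$, including those used for signalling.

**Assumption 1 (Regularity)** *The sets $X_i$ and $\Phi_i$ lie in the centered balls of radius $B$. The functions $V_{i,t},U_{i,t}$ are defined on the product of the centered balls of radius $B+1$. These functions, their gradients, and $J_i$ are bounded by $M$. The gradients and $J_i$ are $M$-Lipschitz. The noises $\nu_{i,t}$ are centered, 1-sub-Gaussian, mutually independent, and independent of the agents' randomness.*

The next condition takes the place of graph connectivity. Its second part is a quantitative form of the condition in Marden et al. (2014).

**Assumption 2 (Interdependence)** *Each $\Phi_i$ is convex and contains a ball of radius $\rho\in(0,1]$, with center $o_i$. There is $\gamma>0$ such that, for all $i$ and $t$, some $x,x'\in X$ with $x_i=x_i'$ satisfy*

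$$|U_{i,t}(x_i,\sigma(x))-U_{i,t}(x_i,\sigma(x'))|\ge\gamma.\tag{3}$$

The profiles in (3) are unknown and may differ across users. In particular, a user may be indifferent to the aggregate near the optimum.

## 3. ECHO-PG: Algorithm Description and Convergence Properties

The method has three layers. Section 3.1 turns ratings into a coarse averaging channel. Section 3.2 makes this channel precise, and Section 3.3 uses it in a projected gradient scheme.

### 3.1. Signalling through users' feedback

For $b\in(0,1]$, fix a public $b$-net $\mathcal C_b$ of the ball of radius $2B/b$ in $\mathbb R^d$, and private $b$-nets $X_i^b\subset X_i$. We take their sizes to be at most $Cb^{-2d}$ and $Cb^{-n}$. For $c\in\mathcal C_b$ and $x\in X_i^b$, define

$$\omega_j(c):=(1-b)P_{\Phi_j}[o_j+c]+b\,o_j,\qquad s_i(c,x):=\frac1N\Big(\phi_i(x)+\sum_{j\ne i}\omega_j(c)\Big).$$

By convexity, $\Phi_j$ contains the ball of radius $b\rho$ around $\omega_j(c)$.

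Given an accuracy $\varepsilon$ and a failure probability $\delta$, both in $(0,1]$, set $\Lambda=\ln(8N/(\varepsilon\delta))$ and $q=\kappa_0/\Lambda$. The constant $b$ is fixed in Lemma 1, and $\kappa_0\le b\rho$ is a sufficiently small constant.

Suppose that agent $j$ holds $u_j\in[-1,1]$. A *slot* on $(c,k)\in\mathcal C_b\times\{1,\dots,d\}$ lasts two rounds, and each agent independently picks a role for it.

- With probability $1-q$, it *speaks*. Its two decisions have images $\omega_j(c)+qu_je_k$ and $\omega_j(c)-qu_je_k$ under $\phi_j$.
- With probability $q$, it *listens*. It plays one uniformly chosen point of $X_j^b$ in both rounds.

With $y,y'$ denoting its two ratings, agent $i$ records, for every $x\in X_i^b$,

$$A_i(c,k,x):=\frac{|X_i^b|}{2q^2}\,(y-y')\,\mathbf 1\{i\text{ listens at }x\}.$$

A *sweep at resolution $r$* runs

$$K=\Big\lceil\Lambda q^{-6}\Big(1+\frac1{Nr^2}\Big)\Big\rceil\tag{4}$$

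slots on each $(c,k)$. Let $\hat A_i(c,k,x)$ be the mean of the corresponding records.

To *calibrate*, the agents run a sweep with $r=1$ and all $u_j=1$. Agent $i$ selects a triple maximizing $|\hat A_i|$ and stores $\hat a_i=\hat A_i/(1-1/N)$ for that triple. Afterwards, the procedure $\mathrm{LISTEN}(u_i,r)$ clips its input to $[-1,1]$, runs a sweep, and returns

$$z_i:=\hat A_i/\hat a_i+u_i/N$$

at the selected triple. It returns zero if $\hat a_i=0$.

### 3.2. Averaging by repeated echoes

Each $z_i$ is only a rough estimate of $\bar u$. Their mean $\bar z$ is much more accurate, but no agent knows it. The agents therefore transmit $2z_i$ back through the aggregate. Repeating this step amplifies a small common signal until everyone can detect it, while the individual errors are averaged at each repetition. A separate phase-encoding step reduces the disagreement among the local estimates $w_i$.

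**Algorithm 1:** ECHO (for agent $i$, when $\varepsilon\ge1/(8N)$)

> **Input:** $\theta_i\in[-1,1]$. Calibrate and set $w_i=0$.
>
> **for** $p=0,1,\dots$ such that $r:=2^{-p}>\varepsilon$ **do**
>
> 1. *Echo:* set $u_i^0=(\theta_i-w_i)/4$. For $l=0,\dots,p$, compute $z_i^l=\mathrm{LISTEN}(u_i^l,r)$ and $u_i^{l+1}=2z_i^l$.
> 2. *Align:* with $\psi_i=w_i/(4r)$, compute $z_i^{\cos}=\mathrm{LISTEN}(\cos\psi_i,r)$ and $z_i^{\sin}=\mathrm{LISTEN}(\sin\psi_i,r)$.
> 3. *Update:* add $P_{[-2r,2r]}\big[4r(z_i^p+z_i^{\sin}\cos\psi_i-z_i^{\cos}\sin\psi_i)\big]$ to $w_i$.
>
> **Output:** $w_i$.

If $\varepsilon<1/(8N)$, each agent takes the first $\lceil\log_2(2/\varepsilon)\rceil$ binary digits of $(1+\theta_i)/2$. The team averages each digit with Algorithm 1 at accuracy $1/(8N)$, keeping the same $\Lambda$ and $q$. It rounds each result to the nearest multiple of $1/N$ and recombines the digits. We also call this extension ECHO. Bounded vectors are rescaled and averaged coordinatewise.

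**Theorem 1** *Let Assumptions 1 and 2 hold. ECHO is silent and uses a predetermined number of rounds, at most*

$$C\Lambda^{10}\Big(1+\min\Big\{\frac1{N\varepsilon^2},\,N\Big\}\Big).$$

*If these rounds have variation at most $v$, then with probability at least $1-\delta$,*

$$\max_i|w_i-\bar\theta|\le\varepsilon+C\Lambda^2v.$$

### 3.3. ECHO Projected Gradient

The regret bounds require one further condition.

**Assumption 3 (Global Convexity)** *Each $NF_t$ is $\mu$-strongly convex on $X$. Its minimizer belongs to $\prod_iX_i^\circ$, where $X_i^\circ$ is the set of points whose $\rho$-ball lies in $X_i$. Moreover, $J_iJ_i^\top\succeq\rho^2I$ on $X_i$.*

The gradient $G_t$ of $NF_t$ has blocks

$$G_{i,t}(x)=\nabla_1f_{i,t}(x_i,\sigma(x))+J_i(x_i)^\top\frac1N\sum_j\nabla_2f_{j,t}(x_j,\sigma(x)).$$

Since $\|\sigma(x)-\sigma(x')\|\le M\|x-x'\|_N$, this gradient has a Lipschitz constant $L>\mu$ that does not depend on $N$. Set $\alpha=\mu/L^2$, $\varrho=\sqrt{1-\mu^2/L^2}$, and $h_m=\rho^2\big(\frac{1+\varrho}2\big)^m$.

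**Algorithm 2:** ECHO-PG (for agent $i$)

> Choose $x_i^0\in X_i^\circ$.
>
> **for** $m=0,1,\dots$, with $h=h_m$ and $J=J_i(x_i^m)$, **do**
>
> 1. *Measure independently:* for each $l\le n$, play the pair $x_i^m\pm h\tau_ie_l$ a total of $\lceil h^{-4}\rceil$ times, with a fresh private uniform sign $\tau_i$ each time. Let $D_{i,l}$ be the mean of $\tau_i(y-y')/(2h)$.
> 2. *Measure jointly:* for each $k\le d$, play the pair $x_i^m\pm hJ^\dagger e_k$ equally often. Let $D'_{i,k}$ be the mean of $(y-y')/(2h)$.
> 3. *Learn:* estimate $\nabla_2U_i$ by $g_i=(D_i'-(J^\dagger)^\top D_i)/(1-1/N)$, and $\nabla_1U_i$ by $D_i-J^\top g_i/N$.
> 4. *Average:* apply ECHO to $\phi_i(x_i^m)$ to obtain $\hat s_i$. Add the gradient of the latest $V_{i,t}$ at $(x_i^m,\hat s_i)$ to the estimates of step 3, obtaining $\hat\nabla_1f_i,\hat\nabla_2f_i$. Apply ECHO to $\hat\nabla_2f_i$ to obtain $\hat\lambda_i$.
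> 5. *Optimize:* $x_i^{m+1}=P_{X_i^\circ}[x_i^m-\alpha(\hat\nabla_1f_i+J^\top\hat\lambda_i)]$.

ECHO is called with $\varepsilon=h$ and $\delta=h^2$. We project $\hat s_i$ onto the ball of radius $B$, and $\hat\nabla_2f_i$ and $\hat\lambda_i$ onto the ball of radius $2M$. All probes are feasible because $h\le\rho^2$.

**Theorem 2** *Let Assumptions 1–3 hold, and write $\ell=\ln(2NT)$.*

*(a) For static costs, ECHO-PG satisfies*
$$R_T\le C_0\sqrt T+C\ell^{10}T^{1/4},$$
*where $C_0$ is independent of $N$, $T$ and $\gamma$.*

*(b) Restarted every $H=\min\{T,\lceil(T/\Delta)^{2/3}\rceil\}$ rounds, with $H=T$ if $\Delta=0$, it satisfies*
$$R_T\le C\ell^{10}\big(\sqrt T+T^{2/3}\Delta^{1/3}\big).$$

*(c) If costs are static and each agent knows its own $V_i$ and $U_i$, a silent algorithm achieves*
$$R_T\le C\ell^{11}\big(1+\min\{\sqrt{T/N},N\}\big).$$

In part (a), all signalling is charged to the $T^{1/4}$ term. The next result shows that the rates are optimal up to logarithms.

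**Theorem 3** *Consider the class of Theorem 2 with $n=d=1$, $B=2$, $M=20$, $\mu=1/2$, $\rho=\gamma=1$, and standard Gaussian noise. For all $N\ge2$ and $T\ge1$, the following worst-case bounds hold.*

*(a) For $0\le\Delta\le T$, every algorithm has $R_T\ge\kappa(\sqrt T+T^{2/3}\Delta^{1/3})$, even if it is centralized.*

*(b) Every silent algorithm has $R_T\ge\kappa(1+\min\{\sqrt{T/N},N\})$, even for static, locally known costs.*

*(c) If (3) is dropped, every silent algorithm has $R_T\ge\kappa T$.*

With known static costs and a complete communication graph, projected gradient descent has bounded regret. Theorems 2(c) and 3(b) therefore isolate the cost of removing the network. Our last result removes convexity of the costs.

**Theorem 4** *Let the costs be static and let only Assumptions 1 and 2 hold. For every $\varepsilon\in(0,1/2)$, a silent algorithm outputs $x\in X$ with $\mathbb EF(x)-\min_XF\le C\varepsilon$ after at most $C\varepsilon^{-C_1(n+d)}\ln^{10}(2N)$ rounds, where $C_1$ is an absolute constant.*

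Theorem 4 bounds rounds of feedback and makes no claim about local computation.

## 4. Convergence Analysis

### Preparatory Lemmas

The first lemma shows that one public list of signals reaches every user.

**Lemma 1** *For every $b\in(0,1]$, every $i$, and all $\zeta_j\in\Phi_j$, some $c\in\mathcal C_b$ satisfies*

$$\Big\|\frac1N\sum_{j\ne i}(\omega_j(c)-\zeta_j)\Big\|\le(4B+1)b.\tag{5}$$

*Consequently, for a sufficiently small constant $b$ and all $i,t$,*

$$\max_{c,k,x}\big|e_k^\top\nabla_2U_{i,t}(x,s_i(c,x))\big|\ge a_0:=\frac{\gamma}{4B\sqrt d}.$$

**Proof.** Over $\zeta_j'\in\Phi_j$, minimize

$$\frac1N\sum_{j\ne i}\|\zeta_j'-o_j\|^2+b^{-2}\|\eta\|^2,\qquad \eta:=\frac1N\sum_{j\ne i}(\zeta_j-\zeta_j').$$

The choice $\zeta'=\zeta$ has value at most $4B^2$, so the minimizer has $\|\eta\|\le2Bb$. Its optimality conditions read $\zeta_j'=P_{\Phi_j}[o_j+\eta/b^2]$. Choose $c\in\mathcal C_b$ within $b$ of $\eta/b^2$. Then $\|\omega_j(c)-\zeta_j'\|\le(2B+1)b$, which gives (5).

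The two aggregates in (3) belong to the convex set $\frac1N(\phi_i(x_i)+\sum_{j\ne i}\Phi_j)$ and are at most $2B$ apart. By the mean value theorem, some coordinate of $\nabla_2U_{i,t}(x_i,\cdot)$ has magnitude at least $2a_0$ at a point of this set. Approximating that point by (5), and $x_i$ by a point of $X_i^b$, changes the derivative by at most $Cb$. We fix $b$ so that $Cb\le a_0$. ∎

Below, "with high probability" means with probability at least $1-e^{-10\Lambda}$, conditionally on the past. Let $v$ bound the variation during the call of ECHO.

**Lemma 2** *If $v\le q^2$, calibration succeeds with high probability, in the following sense. For every $r\in[1/(8N),1]$ with $v\le q^2r$, each later call of LISTEN with inputs in $[-1,1]$ satisfies, with high probability,*

$$\max_i|z_i-\bar u|\le C_*q,\qquad|\bar z-\bar u|\le C_*q\,(|\bar u|+r).\tag{6}$$

*The constant $C_*$ does not depend on $\kappa_0$, provided $\kappa_0$ is small enough.*

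**Proof.** *Mean of a record.* Fix $i,c,k,x$, and let $U$ be user $i$'s function in the first round of ECHO. Put

$$g(s)=e_k^\top\nabla_2U(x,s),\qquad a=g(s_i(c,x)),\qquad u_{-i}=\bar u-u_i/N.$$

Condition on $i$ listening at $x$, and let $\xi_j$ indicate that $j$ speaks. The two aggregates in the slot are $Z\pm qSe_k$, where

$$S=\frac1N\sum_{j\ne i}\xi_ju_j,\qquad Z=s_i(c,x)+\frac1N\sum_{j\ne i}(1-\xi_j)\big(\phi_j(x_j)-\omega_j(c)\big)$$

and $x_j$ is the listening point of $j$. Replacing the current user function by $U$ changes each rating by at most $v$. Taylor's formula therefore gives

$$\mathbb EA_i=\mathbb E[g(Z)S]+O\big(q\,\mathbb ES^2+v/q\big).$$

We have $\mathbb ES=(1-q)u_{-i}$ and $\mathbb ES^2\le|u_{-i}|+1/N$. Since $\mathbb E\|Z-s_i(c,x)\|\le2Bq$, we also have $\mathbb Eg(Z)=a+O(q)$. Changing the role of $j$ moves $Z$ by at most $2B/N$, so

$$|\operatorname{Cov}(g(Z),\xi_j)|\le2MBq/N.$$

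The same bound then holds for $|\operatorname{Cov}(g(Z),S)|$. Together, these estimates give

$$\mathbb EA_i=a\,u_{-i}+O\big(q|\bar u|+q/N+v/q\big).\tag{7}$$

*Individual fluctuations.* Records from different slots are independent and, after centering, sub-Gaussian with parameter $C/q^2$. Since $N\le e^\Lambda$, a union bound and (4) show that, with high probability,

$$|\hat A_i-\mathbb E\hat A_i|\le Cq^{-2}\sqrt{\Lambda/K}\le Cq\tag{8}$$

for all agents and triples.

During calibration, $u_{-i}=1-1/N\ge1/2$. By (7) and (8), every gain $a$ is estimated within $Cq$. Lemma 1 then shows that the selected triple has $|\hat a_i|\ge a_0/2$ and $|a/\hat a_i-1|\le Cq$. Condition on this event. In a later call, (7), $1/N\le8r$ and $v/q\le qr$ yield

$$|\mathbb Ez_i-\bar u|\le Cq(|\bar u|+r).\tag{9}$$

Together with (8), this proves the first bound in (6).

*Collective fluctuations.* First omit the rating noises. Then $\bar z$ is a function of at most $CNK$ independent choices of a role and a listening point. Changing one choice changes that agent's contribution to $\bar z$ by at most $C/(q^2NK)$. It also moves the two aggregates by at most $2B/N$, and hence changes each other agent's contribution by at most $C/(q^2N^2K)$. McDiarmid's inequality bounds the fluctuation, with high probability, by

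$$Cq^{-2}\sqrt{\Lambda/(NK)}\le Cqr.$$

Given the roles, the omitted part is a sum of at most $CNK$ independent noises with coefficients at most $C/(q^2NK)$. It obeys the same bound. Combining this with (9) completes the proof. ∎

### Proof of Theorem 1

First let $\varepsilon\ge1/(8N)$. Every phase has $p+1\le2\Lambda$, so we can choose $\kappa_0$ such that $C_*q(p+1)\le1/48$. Including the digitwise extension, there are at most $20\Lambda^3$ sweeps. With probability at least $1-\delta$, all applicable conclusions of Lemma 2 therefore hold. We work on this event.

Suppose that $\max_i|w_i-\bar\theta|\le r$ at the start of a phase, as is true for $r=1$, and that $v\le q^2r$. We show that the bound becomes $r/2$.

Put $\eta=\bar\theta-\bar w$, so that $|\eta|\le r$. We claim that, for $0\le l\le p$, no input $u_i^l$ is clipped and

$$|2^{-l}\bar u^l-\eta/4|\le2C_*qrl.\tag{10}$$

This holds for $l=0$ because $|w_i|\le2$. If it holds for $l$, then $|\bar u^l|\le\frac38\,2^lr\le\frac38$. By (6), $|z_i^l|\le1/2$, so the next input is not clipped. Moreover,

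$$|2^{-l-1}\bar u^{l+1}-2^{-l}\bar u^l|=2^{-l}|\bar z^l-\bar u^l|\le2C_*qr.$$

This proves (10). Taking $l=p$ and using (6) once more,

$$|4rz_i^p-(\bar\theta-\bar w)|\le8C_*q(p+1)r\le r/4.\tag{11}$$

For the alignment step, (6) gives

$$\Big|z_i^{\sin}\cos\psi_i-z_i^{\cos}\sin\psi_i-\frac1N\sum_j\sin(\psi_j-\psi_i)\Big|\le2C_*q.$$

Since $|\psi_j-\psi_i|\le1/2$, each sine is within $1/48$ of its argument. Thus

$$\big|4r(z_i^{\sin}\cos\psi_i-z_i^{\cos}\sin\psi_i)-(\bar w-w_i)\big|\le r/12+8C_*qr\le r/4.\tag{12}$$

By (11) and (12), the proposed increment is within $r/2$ of $\bar\theta-w_i$. It is not clipped, and the new error is at most $r/2$.

If $v\le q^2r$ in every phase, the final error is at most $\varepsilon$. Otherwise, let $r$ be the first resolution at which this inequality fails. The error is then at most $r$, and the remaining clipped increments total at most $4r$. In both cases, the final error is at most $\varepsilon+5v/q^2$. There are $O(\Lambda^2)$ sweeps, so (4) gives a length of $O(\Lambda^9(1+1/(N\varepsilon^2)))$. In this regime, $1/(N\varepsilon^2)\le64N$.

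Now let $\varepsilon<1/(8N)$. Each digit average is a multiple of $1/N$ and is estimated within $1/(8N)+5v/q^2$. Rounding is exact if this bound is below $1/(2N)$. Otherwise, rounding at most doubles the error, which is then at most $14v/q^2$. Recombining the digits gives error at most $\varepsilon+28v/q^2$ in $O(\Lambda^{10}N)$ rounds. In this regime, $N<1/(N\varepsilon^2)$. ∎

### Proof of Theorem 2

Consider a run of at most $H$ rounds with variation $v$. We may assume $v\le1$, since otherwise the bound (14) below is trivial. Functions without a time index refer to the first round, and $x^\star$ minimizes $F$. An iteration $m\ge1$ can start only if $h_{m-1}^{-4}\le H$. Hence all iterations have $h_m^{-1}\le CH^{1/4}$ and $\Lambda\le C\ell$.

*Gradient error.* For static costs, Taylor expansion at $(x_i^m,\sigma(x^m))$ gives

$$\mathbb ED_i=\nabla_1U_i+\tfrac1NJ^\top\nabla_2U_i+O(h),\qquad \mathbb ED_i'=(J^\dagger)^\top\nabla_1U_i+\nabla_2U_i+O(h).$$

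The first identity uses independence of the signs. The second holds because the joint probe moves the aggregate by $\pm he_k+O(h^2)$. Each coordinate has variance at most $Ch^{-2}/\lceil h^{-4}\rceil\le Ch^2$. Step 3 solves these two linear relations, so it estimates both gradients with mean squared error $O(h^2)$.

With drift, the differences $U_{i,t}-U_i$ and $V_{i,t}-V_i$ are bounded by $v$ and have $2M$-Lipschitz gradients. A finite difference of step $\sqrt v$ shows that their gradients are $O(\sqrt v)$ on the product of the balls of radius $B$. In addition, changes between the two rounds of a pair contribute at most $v/(2h\lceil h^{-4}\rceil)\le v$ to each mean.

By Theorem 1 and the projections, each call of ECHO adds mean squared error at most $C(h^2+\min\{1,\ell^4v^2\})$. Therefore the direction $\hat G$ in step 5 satisfies

$$\mathbb E\|\hat G-G(x^m)\|_N^2\le C(h_m^2+\ell^2v).$$

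*Iterates.* Strong convexity and smoothness give

$$\|x^{m+1}-x^\star\|_N\le\varrho\|x^m-x^\star\|_N+\alpha\|\hat G-G(x^m)\|_N.$$

The sequence $h_m$ is geometric with ratio larger than $\varrho$. Minkowski's inequality thus yields

$$\mathbb E\|x^m-x^\star\|_N^2\le C(h_m^2+\ell^2v).\tag{13}$$

*Regret.* Since $x^\star$ is interior, $F(x)-F(x^\star)\le\frac L2\|x-x^\star\|_N^2$. Replacing $F$ by $F_t$ changes the regret of a round by at most $2v$. Each of the $O(h_m^{-4})$ measurement rounds in iteration $m$ therefore costs at most $C(h_m^2+\ell^2v)$ in expectation.

A signalling round costs at most $4M$. Because $\min\{1/(Nh^2),N\}\le1/h$, iteration $m$ has at most $C\ell^{10}/h_m$ such rounds. Summing the geometric series, the regret of the run is at most

$$C\sqrt H+C\ell^{10}H^{1/4}+C\ell^2Hv.\tag{14}$$

For $v=0$, the parameter $\gamma$ affects only the number of signalling rounds. This proves (a). Summing (14) over the blocks gives $C\ell^{10}(T/\sqrt H+H\Delta)$, which proves (b) for $\Delta\le T$. For $\Delta>T$, (b) follows from $R_T\le4MT$.

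For (c), omit steps 1–3 and evaluate $\nabla f_i$ at $(x_i^m,\hat s_i)$. Stop at the first $m$ with $h_m\le\varepsilon$, and play $x^m$ from then on. Bound (13) still holds, so

$$R_T\le C\ell^{11}\Big(1+\min\Big\{\frac1{N\varepsilon^2},N\Big\}\Big)+CT\varepsilon^2$$

for $\varepsilon\ge1/(NT)$. Take $\varepsilon=(NT)^{-1/4}$ if $T\le N^3$, and $\varepsilon=T^{-1/2}$ otherwise. ∎

### Proof of Theorem 3

Throughout, $X_i=[-2,2]$ and $\phi_i(x)=x$.

*Part (a).* We use a testing construction in the style of Shamir (2013) and Besbes et al. (2015). Let $H$ be as in Theorem 2(b), and let $h=H^{-1/4}$. For each agent and each block of $H$ rounds, draw an independent uniform sign and set

$$V_{i,t}=0,\qquad U_{i,t}(x,s)=g_\pm(x)+s-x,\qquad g_\pm(x)=\tfrac12x^2\pm\tfrac12h^2\sin(x/h).$$

The terms $s-x$ cancel in $F_t$. The assumptions hold, and the variation is at most $h^2(\lceil T/H\rceil-1)\le\Delta$.

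The functions $g_\pm$ are $\frac12$-strongly convex, their minimizers are at least $0.8h$ apart, and $|g_+-g_-|\le h^2$. Fix all signs but one. The two possible laws of all the observations have Kullback–Leibler divergence at most $Hh^4/2=1/2$, and hence total variation distance at most $1/2$. On average, the corresponding agent loses at least $\kappa h^2$ in each round of that block. Thus some instance has $R_T\ge\kappa T/\sqrt H$, as claimed.

*Part (c).* For $\theta\in\{0,1\}^N$, let

$$f_i(x,s)=\tfrac12x^2-\theta_is,\qquad\text{so that}\qquad F(x)-\min F=\frac1{2N}\sum_i(x_i-\bar\theta)^2.\tag{15}$$

Take $U_i=0$ and $V_i=f_i$. The law of $x_{i,t}$ then depends on $\theta$ only through $\theta_i$. Compare $\theta=0$ with a vector having $\lfloor N/2\rfloor$ ones. At least half of the agents behave identically, while $\bar\theta$ changes by at least $1/3$. The two regrets therefore sum to at least $\kappa$ in every round.

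*Part (b).* Keep (15), but set $U_i(x,s)=s$ and $V_i=f_i-U_i$. All assumptions now hold. Let $R$ be the largest regret over $\theta$, and put

$$E_j(\theta)=\mathbb E_\theta\sum_t(x_{j,t}-\bar\theta)^2,\qquad\text{so that}\qquad\frac1N\sum_jE_j(\theta)\le2R.$$

Let $\mathcal P_\theta$ be the joint law of all private random seeds and all ratings. We use the Hellinger distance $d_H$. It dominates total variation, and its square is jointly convex and at most the Kullback–Leibler divergence.

Suppose that $\theta'$ is obtained by changing $\theta_j$ from zero to one. Let $\mathcal Q$ be the law obtained when agent $j$ always plays $\bar\theta$ and the others follow their policies. The decision of $j$ enters each of the $N$ ratings with coefficient $1/N$. The chain rule gives

$$\mathrm{KL}(\mathcal P_\theta\|\mathcal Q)=\frac{E_j(\theta)}{2N},\qquad \mathrm{KL}(\mathcal P_{\theta'}\|\mathcal Q)\le\frac{E_j(\theta')+T/N^2}{N}.$$

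By the triangle inequality,

$$d_H^2(\mathcal P_\theta,\mathcal P_{\theta'})\le\frac2N\Big(E_j(\theta)+E_j(\theta')+\frac T{N^2}\Big).\tag{16}$$

Next, choose a uniform agent $I$, set $\theta_I=0$, and place $k$ ones uniformly among the other agents. Let $\mathcal P^k$ be the resulting law of $I$, the seeds and the ratings. Couple the instances for $k$ and $k+1$ by flipping a uniformly chosen zero $j\ne I$.

By symmetry, $j$ is uniform among the zeros of $\theta$ given $\theta$, and among the ones of $\theta'$ given $\theta'$. If $N/4\le k<k+1\le3N/4$, both $E_j(\theta)$ and $E_j(\theta')$ therefore have mean at most $8R$. Take $k=\lceil N/4\rceil$ and an integer $1\le m\le N/4$. Convexity, (16) and the triangle inequality give

$$d_H(\mathcal P^k,\mathcal P^{k+m})\le Cm\sqrt{(R+T/N^2)/N}.$$

Because $\theta_I=0$, the decision $x_{I,t}$ is the same function of the recorded data under both laws. Its two targets differ by $m/N$. If the Hellinger distance is at most $1/2$, the two mean squared errors sum to at least $m^2/(4N^2)$ in every round. Under either law, $E_I$ has mean at most $8R$. We conclude that

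$$R+T/N^2\ge\kappa N/m^2\qquad\text{or}\qquad R\ge\kappa Tm^2/N^2.\tag{17}$$

Suppose that $N$ exceeds a large absolute constant and that $N\le T\le\kappa_1N^3$, with $\kappa_1$ small. Then $m=\lceil(N^3/T)^{1/4}\rceil$ is admissible. Both right-hand sides in (17) are of order $\sqrt{T/N}$, while $T/N^2\le\sqrt{\kappa_1}\sqrt{T/N}$. Hence $R\ge\kappa\sqrt{T/N}$.

For larger $T$, apply this argument to the first $\lfloor\kappa_1N^3\rfloor$ rounds to obtain $R\ge\kappa N$. Finally, the argument of part (c) applies to the first round and gives $R\ge\kappa$. This covers bounded $N$ and $T<N$. ∎

### Proof of Theorem 4

We choose all failure probabilities below so that their sum is $O(\varepsilon)$. Since costs are bounded, failures add $O(\varepsilon)$ to the expected error. Here "polynomial" means at most $C\varepsilon^{-C_1(n+d)}$ for an absolute $C_1$.

*Local tables.* For each $c\in\mathcal C_\varepsilon$, run $\lceil C\varepsilon^{-n-3}\ln(N/\varepsilon)\rceil$ slots with $b=q=\varepsilon$ and all inputs zero. A listener at $x$ sees an aggregate whose mean distance from $s_i(c,x)$ is at most $2B\varepsilon$. Each $x\in X_i^\varepsilon$ is used with probability at least $\kappa\varepsilon^{n+1}$ per slot. Chernoff and sub-Gaussian bounds show that the mean ratings estimate all values $U_i(x,s_i(c,x))$ within $O(\varepsilon)$.

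ECHO, with its usual parameters, estimates $s(c):=\frac1N\sum_j\omega_j(c)$ within $O(\varepsilon)$. Agent $i$ thus obtains $O(\varepsilon)$-accurate tables of $s_i(c,x)$ and of $f_i(x,s_i(c,x))$. Call the latter $\hat f_i(c,x)$.

*Case $N<\varepsilon^{-2}$.* Each agent picks a uniform label in $\{1,\dots,\lceil N^2/\varepsilon\rceil\}$. The labels are distinct with probability at least $1-\varepsilon$. For each label in turn, its holder transmits a presence bit, its tables, and the values $\phi_i(x)$. The entries are quantized to accuracy $\varepsilon$ and padded to a public polynomial length. Each bit is recovered exactly by running ECHO at accuracy $1/(8N)$ while all other agents input zero.

All agents now hold identical data. For any profile in $\prod_iX_i^\varepsilon$, they can approximate its aggregate and look up each agent's entry with that decision and the nearest tabulated aggregate. By (5), this determines $F$ within $O(\varepsilon)$. A common tie-breaking rule selects the same $O(\varepsilon)$-minimizer for everyone.

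*Case $N\ge\varepsilon^{-2}$.* We use randomized relaxation, as in Bonnans et al. (2023). For each $c$, and each $\lambda$ in a public $\varepsilon^3$-net of the ball of radius $2B/\varepsilon$, the agents form a candidate profile by sampling independently from

$$\pi_i(x)\propto\exp\big(-(\hat f_i(c,x)+\lambda^\top\phi_i(x))/\varepsilon^2\big),\qquad x\in X_i^\varepsilon.\tag{18}$$

We show that one candidate is good in expectation. Let $x^\star$ be a global minimizer. Since $1/N\le\varepsilon^2$, we have $\hat f_i(c,x)=f_i(x,s(c))+O(\varepsilon)$, and (5) provides $c$ with $\|s(c)-\sigma(x^\star)\|\le C\varepsilon$. For this $c$, minimize over product distributions

$$\frac1N\sum_i\big(\mathbb E_{\pi_i}\hat f_i-\varepsilon^2\operatorname{Ent}(\pi_i)\big)+\frac{\|\eta\|^2}{2\varepsilon},\qquad\eta:=\mathbb E_\pi\sigma-s(c),$$

where $\operatorname{Ent}$ is Shannon entropy. Point masses near $x^\star$ show that the minimum is at most $F(x^\star)+C\varepsilon$. The optimality conditions give (18) with $\lambda=\eta/\varepsilon$. Also, $\varepsilon^2\operatorname{Ent}(\pi_i)\le C\varepsilon$ and $\mathbb E\|\sigma-\mathbb E\sigma\|\le B/\sqrt N\le B\varepsilon$. Hence

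$$\mathbb E_\pi F\le F(x^\star)+C\varepsilon+2M\|\eta\|-\frac{\|\eta\|^2}{2\varepsilon}\le F(x^\star)+C\varepsilon.$$

Rounding $\lambda$ to the net changes each $\pi_i$ by $O(\varepsilon)$ in total variation. It therefore changes $\eta$ and each $\mathbb E\hat f_i$ by $O(\varepsilon)$, which preserves the bound.

It remains to agree on a candidate. Their number $Q$ is polynomial. By playing each candidate and estimating its aggregate with ECHO, every agent learns its own cost there within $O(\varepsilon)$. It adds an independent uniform perturbation from $[-\varepsilon,\varepsilon]$ to each estimate.

The mean of $N$ such perturbations has density at most $C\sqrt N/\varepsilon$. This follows from Fourier inversion and $\int|\sin t/t|^N\,dt\le C/\sqrt N$. With probability $1-O(\varepsilon)$, the $Q$ averaged scores are therefore pairwise separated by at least $\varepsilon^2/(Q^2\sqrt N)$. The agents average each score to one third of this accuracy, so they all select the same minimizer of the scores. Its cost is within $O(\varepsilon)$ of that of the best candidate.

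By Theorem 1, each of these calls takes $\tilde O(Q^4\varepsilon^{-4})$ rounds. Every stage thus has polynomial length, up to a factor $\ln^{10}(2N)$. ∎

## 5. Examples

Consider the test costs of Brumali et al. (2024) with constant aggregation weights $l_i\in[l_{\min},l_{\max}]$, where $l_{\min}>0$. Here $X_i=[0,100]^2$, $\phi_i(x_i)=l_ix_i$, and the dissatisfaction depends on the aggregate through $\frac12\|\sigma-u^\sigma_{i,t}\|^2$. The other agents can move the aggregate along a segment of length at least $50l_{\min}$. Condition (3) therefore holds with $\gamma=(50l_{\min})^2/8$, whatever the user's preferred aggregate and the team size. Theorem 2 applies when the cost parameters are bounded and the optimum stays a fixed distance from the boundary.

Instance (15) shows why the signalling matters. If all $\theta_i=1$, an agent minimizing its own cost chooses $x_i=1/N$, while the team optimum is $x_i=1$. Convergence to the Nash equilibrium thus leaves a loss of $(1-1/N)^2/2$ per agent and per round. With the ratings of Theorem 3(b) and $N\ge T$, the algorithm of Theorem 2(c) has polylogarithmic regret per agent over the entire horizon.

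## 6. Conclusions

Under smoothness and interdependence, users' feedback is enough for both learning and coordination in aggregative optimization. For the strongly convex class considered here, silent agents match the centralized dynamic regret up to logarithms, and we determined the cost of silence when local costs are known. Global optimization remains possible for static nonconvex costs.

The results require cooperative, synchronized agents and time-invariant aggregation maps. The signalling constants are large and can be exponential in the local dimensions, and signalling rounds may use decisions far from the optimum. Reducing these constants and extending the regret bounds to boundary optima remain open.
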